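# The Price of Gaussianity for Bayesian Inference in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational Gaussian processes (SVGPs) force the law of their inducing features to be Gaussian. Projected Langevin sampling (PLS) was designed to remove this constraint, for priors that live on a reproducing kernel Hilbert space (RKHS). We determine how much can be gained by removing it. For logistic or Poisson likelihoods and a prior $\mathcal N(0,C)$ on an RKHS with kernel $k$, SVGP is within $\frac1{24}\sup_x k(x,x)\operatorname{tr}C$ in Kullback–Leibler divergence of the optimal non-parametric approximation. This holds for every data set of every size and for all inducing features. We then treat an arbitrary Gaussian process prior with the logistic likelihood. Up to a universal factor, the worst-case error of the best Gaussian approximation equals $\sup\sum_j\log(1+q_j)$, where the supremum is over finite sets of inputs and $q_j$ are the prior's leave-one-out variances. For Matérn priors in dimension $D$, the error is therefore bounded exactly when the smoothness is at least $D/2$. For the probit likelihood it is unbounded even with a squared exponential kernel.

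## 1 Introduction

Gaussian process (GP) posteriors are intractable for non-Gaussian likelihoods. The standard approximation is the SVGP (Titsias, 2009), which summarises the function through $M$ inducing features and gives these features a Gaussian law. Wild et al. (2025) keep the summary and drop the Gaussian law. They derive PLS from a Langevin diffusion on an RKHS, and bound its distance from the best approximation in a non-parametric variational family. They regard the corresponding error of SVGP as uncontrolled, although the two methods perform similarly in their classification experiments.

This raises a question: **given only the prior, how much can the Gaussian constraint ever cost?** The natural guess is that the cost is unbounded, since more data inform more directions of the function space and each direction can be skewed. We show that the guess is wrong for the priors used by PLS, and identify all priors for which it is wrong. There are three steps:

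1. In Section 3, we bound the cost by a sum of explicit terms, one for each observation.
2. In Section 4.1, we bound this sum by a constant when the prior lives on an RKHS with bounded kernel.
3. In Section 4.2, we prove matching upper and lower bounds for arbitrary priors.

Section 2 fixes the setting and summarises the results. The proofs are in the appendices.

## 2 Gaussian and Non-Parametric Variational Posteriors

### 2.1 Assumptions and Notations

Let $F\sim\Pi$ be a centred GP on a set $\mathcal X$ with covariance kernel $r$. Given inputs $x_{1:N}$ and losses $c_n(t)=-\log p(y_n\mid t)$, the Bayes posterior $\Pi_{\rm B}$ has density proportional to $\exp(-\sum_n c_n(F(x_n)))$ with respect to $\Pi$. Inputs may repeat, and nothing is assumed about how the data were generated.

**Assumption A.** *Each $c_n$ is twice differentiable, $c_n''>0$, and $\log c_n''$ is $B$-Lipschitz.*

This is the generalised self-concordance of Bach (2010). It holds with $B=1$ for logistic classification and for Poisson regression with the log link, and with $B=0$ for Gaussian regression.

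Throughout, $\xi$ is a standard normal variable, $\Phi$ is its distribution function, and $\sigma(t)=(1+e^{-t})^{-1}$. The *Gaussian gap* of a probability measure $P$ is
$$\operatorname{gap}(P):=\inf_{G\text{ Gaussian}}\operatorname{KL}(G,P).$$

### 2.2 SVGPs, PLS and the Optimal Approximation

Inducing features are a vector $U$ of $M$ linear functionals of $F$. We whiten them, so that $U\sim\mathcal N(0,I_M)$. Given $U=u$, the value $F(x_n)$ has mean $a_n^\top u$ and variance $\Sigma_n=r(x_n,x_n)-|a_n|^2$, where $a_n=\mathbb E[UF(x_n)]$. The non-parametric family $\mathcal Q_M$ consists of the measures $\Pi_\tau=\int\mathbb P(F\in\cdot\mid U=u)\,d\tau(u)$. Its best member is $\Pi^*_M=\Pi_{\tau^*}$, where
$$\tau^*(du)\propto\exp\Big(-\sum_{n=1}^N\bar c_n(a_n^\top u)-\tfrac12|u|^2\Big)du,\qquad \bar c_n(t):=\mathbb E\,c_n\big(t+\sqrt{\Sigma_n}\,\xi\big)\tag{1}$$
(Hensman et al., 2015; Wild et al., 2025). Indeed, $\operatorname{KL}(\Pi_\tau,\Pi_{\rm B})$ equals $\int\sum_n\bar c_n(a_n^\top u)\,d\tau+\operatorname{KL}(\tau,\mathcal N(0,I_M))$ up to a constant, so
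$$\operatorname{KL}(\Pi_\tau,\Pi_{\rm B})=\operatorname{KL}(\tau,\tau^*)+\operatorname{KL}(\Pi_M^*,\Pi_{\rm B}).\tag{2}$$
We compare three members of $\mathcal Q_M$.

| measure | law $\tau$ of the inducing features |
|---|---|
| $\Pi^*_M$ (optimum) | $\tau^*$ |
| $\Pi_\infty$ (PLS) | (1) with $c_n$ in place of $\bar c_n$ |
| $\Pi_{\rm SVGP}$ | the Gaussian law minimising (2) |

By (2), the cost of the Gaussian constraint is
$$\operatorname{KL}(\Pi_{\rm SVGP},\Pi_{\rm B})-\operatorname{KL}(\Pi^*_M,\Pi_{\rm B})=\operatorname{KL}(\Pi_{\rm SVGP},\Pi^*_M)=\operatorname{gap}(\tau^*).$$
If $U$ is a whitened version of $F(x_{1:N})$, then $\Pi_M^*=\Pi_{\rm B}$, and the data processing inequality gives $\operatorname{gap}(\Pi_{\rm B})=\operatorname{gap}(\tau^*)$. Upper bounds valid for all inducing features therefore apply to the exact posterior too.

### 2.3 Contributions

- We give a **computable bound** on $\operatorname{gap}(\tau^*)$ that needs no smallness condition (Theorem 1).
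- We prove that **SVGP is near-optimal on an RKHS**, uniformly in the data and in $M$ (Theorem 2).
- We **characterise the worst-case gap** of every GP prior under the logistic likelihood (Theorem 3). We then show that an RKHS is not necessary for a bounded gap (Proposition 4), and that convexity of the loss is not sufficient (Proposition 5).

## 3 A Computable Bound on the Gaussian Gap

Let $G=\mathcal N(m,\Gamma)$ be the optimal Gaussian approximation of $\tau^*$. Define
$$s_n:=a_n^\top\Gamma a_n,\qquad w_n:=\mathbb E_G\,\bar c_n''(a_n^\top u),\qquad p_n:=w_ns_n .$$
These are the variance, the average curvature and the leverage of observation $n$. All three can be read off a fitted SVGP, and $\sum_np_n\le M$.

**Theorem 1.** *Under Assumption A,*
$$\operatorname{gap}(\tau^*)\le\sum_{n=1}^Np_n\min\Big\{\frac{B^2s_n}{6},\ \frac12\log(1+B^2s_n)\Big\}.$$

The proof is in Appendix B. It rests on the observation that the optimality condition for $\Gamma$ is the hypothesis of the geometric Brascamp–Lieb inequality, with the leverages as exponents. That inequality splits the gap into $N$ one-dimensional gaps, however strongly the function values are correlated.

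In a regular $d$-dimensional model, where $s_n$ is of order $d/N$, the bound has the familiar order $d^2/N$. It also holds when the posterior has not concentrated at all, which allows us to maximise over data sets.

## 4 Uniform Guarantees and Connections to Previous Work

We first treat the priors used by PLS and then general priors. Afterwards we examine which hypotheses are needed.

### 4.1 Priors on an RKHS

**Theorem 2.** *Let $\Pi=\mathcal N(0,C)$ be a Gaussian measure on a separable RKHS $H_k$, and let $\bar k=\sup_xk(x,x)$. Under Assumption A, for all data and all inducing features,*
$$\operatorname{KL}(\Pi_{\rm SVGP},\Pi^*_M)\le\frac{B^2\,\bar k\operatorname{tr}C}{24}.$$

The proof is in Appendix C.1. Wild et al. (2025) take $Cf=\int k(\cdot,x)f(x)\,d\nu(x)$ for a probability measure $\nu$, so that $\operatorname{tr}C\le\bar k$. For logistic classification with $\bar k\le1$, **no member of $\mathcal Q_M$, including PLS, improves on SVGP by more than $1/24$ of a nat on any data set.** By Pinsker's inequality, $\Pi_{\rm SVGP}$ and $\Pi_M^*$ then differ by less than $0.15$ on every event. Without sparsification, the optimal Gaussian evidence lower bound is within $1/24$ of the log marginal likelihood.

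PLS has no such guarantee. For the logistic loss, the bound of Wild et al. (2025) on $\operatorname{KL}(\Pi_\infty,\Pi_M^*)$ is $\frac N2\sum_n\Sigma_n$, and some growth in $N$ is unavoidable. To see this, place all observations at one input with $a_n\neq0$ and $\Sigma_n>0$, and let three quarters of the labels be $1$. Under PLS, $a_n^\top u$ concentrates at $\log3$. Since $\mathbb E\,\sigma(\log3+\sqrt{\Sigma_n}\,\xi)<3/4$, the average smoothed loss is minimised elsewhere, and $\tau^*$ gives a fixed neighbourhood of $\log 3$ exponentially small mass. Hence $\operatorname{KL}(\Pi_\infty,\Pi^*_M)$ grows at least linearly in $N$.

### 4.2 Characterising the Worst-Case Gap

For a finite set $S\subset\mathcal X$ and $x\in S$, define
$$q_S(x):=\operatorname{Var}\big(F(x)\mid F(x'),\,x'\in S\setminus\{x\}\big),\qquad \mathcal I(r):=\sup_S\ \frac12\sum_{x\in S}\log\big(1+q_S(x)\big).$$
If the Gram matrix of $S$ is invertible, the $q_S(x)$ are the reciprocals of the diagonal entries of its inverse. The term $\frac12\log(1+q_S(x))$ is the information that $F(x)+\xi$ carries about $F(x)$ once the other values are known. We therefore call $\mathcal I(r)$ the *leave-one-out information* of the prior.

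**Theorem 3.** *Let $r$ be any covariance kernel on any set.*

*(a) Under Assumption A, $\operatorname{gap}(\tau^*)\le\mathcal I(B^2r)$ for all data and all inducing features.*

*(b) There is a universal constant $c>0$ such that, for the logistic likelihood,*
$$c\,\mathcal I(r)\ \le\ \sup_{N,\ x_{1:N},\ y_{1:N}}\operatorname{gap}(\Pi_{\rm B})\ \le\ \mathcal I(r).$$
*In particular, the supremum is finite if and only if $\mathcal I(r)$ is.*

Part (a) is proved in Appendix C.2. A determinantal sample of the observations contains observation $n$ with probability $p_n$, and this bounds the sum in Theorem 1 by an average of leave-one-out sums.

The lower bound is proved in Appendix D. Given $S$, we find a subset on which the prior contains independent noise with variances comparable to $q_S(x)$. We then choose labels that skew the posterior in many of these noise directions at once.

### 4.3 Is the RKHS Inevitable?

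A Matérn process of smoothness $\alpha$ on a $D$-dimensional cube has paths in some RKHS if and only if $\alpha>D/2$ (Steinwart, 2024, Theorem 4.1). The threshold for a bounded gap differs at the endpoint.

**Proposition 4.** *Let $\mathcal X=[0,1)^D$. If $r$ is stationary with spectral density bounded by a multiple of $|\omega|^{-2D}$, then $\mathcal I(r)<\infty$. A Matérn kernel has $\mathcal I(r)<\infty$ if and only if $\alpha\ge D/2$.*

The endpoint includes the Ornstein–Uhlenbeck process on an interval and the Whittle field ($\alpha=1$) on a square. These priors live on no RKHS, yet their logistic and Poisson posteriors stay within a bounded divergence of a Gaussian measure.

Assumption A, on the other hand, cannot be weakened to smoothness and convexity.

**Proposition 5.** *Suppose that $\mathcal X$ contains points $x_1,x_2,\dots$ whose Gram matrices are invertible and for which $r(x_j,x_1)>0$ for all $j$. Then $\operatorname{gap}(\Pi_{\rm B})$ is unbounded over data sets for the probit likelihood.*

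For a squared exponential kernel on a cube, the worst-case gap is thus finite for the logit link and infinite for the probit link. Both propositions are proved in Appendix E.

### 4.4 Related Approaches

The closest analysis of Gaussian variational inference is due to Katsevich and Rigollet (2024). They bound its total variation error by a multiple of $d/\sqrt N$ in dimension $d$, provided this ratio is small. Our starting identity (5) uses their decomposition of the log posterior into a quadratic part and a Hermite remainder.

For the Laplace approximation, Kasprzak et al. (2025) and Katsevich and Spokoiny (2025) replace $d$ by an effective dimension. Shang and Cheng (2018) give asymptotic Gaussian approximations of non-parametric posteriors. These results give vanishing errors when the posterior concentrates where its potential is nearly quadratic. They do not bound the divergence uniformly over data sets.

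Nguyen et al. (2026) study boundedness of the variational gap itself, and prove it for generalised linear models of fixed dimension along almost every i.i.d. data sequence. Under Assumption A and a Gaussian prior, Theorems 2 and 3 remove both the dependence on dimension and the sampling assumption. We know of no earlier characterisation of the worst-case gap in terms of the prior.

Our results concern only the first term in (2). The second term is the cost of sparsification, which SVGP and PLS share. Burt et al. (2019) bound it for Gaussian likelihoods.

## 5 Conclusion

For logistic classification, the largest possible cost of a Gaussian variational family is the leave-one-out information of the prior, up to a universal factor. On an RKHS with bounded kernel it is at most $\bar k\operatorname{tr}C/24$. The regularity used to construct PLS thus also limits what PLS can gain over SVGP. A substantial gain requires a large prior amplitude, or a likelihood that violates Assumption A or has a large $B$. The multimodal examples of Wild et al. (2025) are of this kind.

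The constant in our lower bound is small and has not been optimised. The data sets used to prove it are adversarial and can be very large, so the gap on typical data may be much smaller.

## Appendix A. Technical Background

### A.1 Standard Tools

**Geometric Brascamp–Lieb inequality** (Brascamp and Lieb, 1976; Ball, 1989). Let $\theta_n$ be unit vectors and $p_n>0$ with $\sum_np_n\theta_n\theta_n^\top\preceq I$. For $X\sim\mathcal N(0,I)$ and measurable $f_n\ge0$,
$$\mathbb E\prod_nf_n(\theta_n^\top X)^{p_n}\le\prod_n\big(\mathbb Ef_n(\xi)\big)^{p_n}.$$
The usual statement assumes that the sum equals $I$. This version follows by adding directions with $f\equiv1$.

**Paving theorem** (Marcus et al., 2015, Corollary 1.5). If $\sum_ju_ju_j^\top\preceq I$ and $|u_j|^2\le\delta$, then the indices can be partitioned into four sets, on each of which $\|\sum u_ju_j^\top\|\le(\frac12+\sqrt\delta)^2$. Here the version with $\preceq$ follows by adding short vectors.

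**Gaussian covariance identity.** For increasing $C^1$ functions $f,g$ with $f(\xi),g(\xi)\in L^2$, and an independent copy $\xi'$ of $\xi$,
$$\operatorname{Cov}\big(f(\xi),g(\xi)\big)=\int_0^1\mathbb E\big[f'(s\xi+\sqrt{1-s^2}\,\xi')\,g'(\xi)\big]\,ds.\tag{3}$$

We also use that $\operatorname{gap}$ is invariant under invertible affine maps, and that $\operatorname{KL}(G,\otimes_j\mu_j)\ge\sum_j\operatorname{KL}(G_j,\mu_j)$, where $G_j$ are the marginals of $G$.

### A.2 The Optimal Gaussian

Assumption A says that $c_n''(t+h)\le e^{B|h|}c_n''(t)$. Hence $c_n$ and its first two derivatives grow at most exponentially, and $\bar c_n$ also satisfies Assumption A.

The divergence $\operatorname{KL}(\mathcal N(m,\Gamma),\tau^*)$ is strictly convex and coercive in $(m,\Gamma^{1/2})$, so it has a unique minimiser $G$. With $g_n=\mathbb E_G\,\bar c_n'(a_n^\top u)$, its optimality conditions (Opper and Archambeau, 2009) are
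$$m=-\sum_ng_na_n,\qquad\Gamma^{-1}=I+\sum_nw_na_na_n^\top.\tag{4}$$
Define
$$\rho_n(t):=\bar c_n(t)-g_n(t-a_n^\top m)-\tfrac12w_n(t-a_n^\top m)^2-\text{const},$$
with the constant chosen so that $\mathbb E_G\,\rho_n(a_n^\top u)=0$. By (4), $d\tau^*/dG$ is proportional to $\exp(-\sum_n\rho_n(a_n^\top u))$. Therefore
$$\operatorname{gap}(\tau^*)=\log\mathbb E_G\exp\Big(-\sum_n\rho_n(a_n^\top u)\Big).\tag{5}$$

## Appendix B. The Computable Bound

### B.1 A One-Dimensional Inequality

The following proof combines monotone transport, as in Talagrand (1996), with a Stein kernel (see Ledoux et al., 2015).

**Lemma 6.** *Suppose that $\phi''>0$, that $\log\phi''$ is $L$-Lipschitz, and that $\mathbb E\phi(\xi)=\mathbb E\phi'(\xi)=0$ and $\mathbb E\phi''(\xi)=1$. Then*
$$\log\int e^{-\phi}-\tfrac12\log(2\pi e)\ \le\ -\log\int_0^1e^{-s^2L^2/2}\,ds\ \le\ \min\big\{L^2/6,\ \tfrac12\log(1+L^2)\big\}.$$

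*Proof.* The function $\phi'$ is strictly increasing and changes sign, so $Z=\int e^{-\phi}$ is finite and $e^{-\phi}/Z$ has exponential tails. Let $T$ be the increasing map for which $T(\xi)$ has this density. Put
$$h_s(z)=\mathbb E\,\phi''\big(sz+\sqrt{1-s^2}\,\xi\big),\qquad h=\int_0^1h_s\,ds.$$
The change of variables formula, convexity of $\phi$, and $\log x\le x-1$ give
$$
\begin{aligned}
\log Z-\tfrac12\log(2\pi)-\tfrac12z^2&=-\phi(T(z))+\log T'(z)\\
&\le-\phi(z)-\phi'(z)\big(T(z)-z\big)+h(z)T'(z)-1-\log h(z).
\end{aligned}
$$
By (3), $\mathbb E[\phi'(\xi)T(\xi)]=\mathbb E[h(\xi)T'(\xi)]$ and $\mathbb E[\xi\phi'(\xi)]=1$. Taking expectations at $z=\xi$ yields
$$\log Z-\tfrac12\log(2\pi e)\le-\mathbb E\log h(\xi).$$

The function $\log h_s$ is $sL$-Lipschitz and $\mathbb Eh_s(\xi)=1$. Gaussian concentration therefore gives $\mathbb E\log h_s(\xi)\ge-s^2L^2/2$. Let $\lambda$ be the probability density on $[0,1]$ proportional to $e^{-s^2L^2/2}$. By Jensen's inequality,
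$$\mathbb E\log h(\xi)\ge\int_0^1\lambda(s)\,\mathbb E\log\frac{h_s(\xi)}{\lambda(s)}\,ds\ge\log\int_0^1e^{-s^2L^2/2}\,ds .$$
This proves the first inequality.

The bound $L^2/6$ is Jensen's inequality again. For the other bound, consider $\int_0^Le^{-s^2/2}ds-L/\sqrt{1+L^2}$. It vanishes at $L=0$ and tends to $\sqrt{\pi/2}-1>0$. Its derivative has the sign of $3\log(1+L^2)-L^2$, which is first positive and then negative. It is therefore non-negative. ∎

### B.2 Proof of Theorem 1

Discard the indices with $a_n=0$, and set $\theta_n=\Gamma^{1/2}a_n/\sqrt{s_n}$. These are unit vectors, and (4) gives
$$\sum_np_n\theta_n\theta_n^\top=\Gamma^{1/2}(\Gamma^{-1}-I)\Gamma^{1/2}=I-\Gamma\preceq I.$$
Applying the Brascamp–Lieb inequality to (5),
$$\operatorname{gap}(\tau^*)\le\sum_np_n\log\mathbb E\exp\Big(-\rho_n(a_n^\top m+\sqrt{s_n}\,\xi)/p_n\Big).$$
Let $\phi_n(z)=\rho_n(a_n^\top m+\sqrt{s_n}\,z)/p_n+(z^2-1)/2$. The $n$-th logarithm above equals $\log\int e^{-\phi_n}-\frac12\log(2\pi e)$. By the definition of $\rho_n$, we have $\mathbb E\phi_n(\xi)=\mathbb E\phi_n'(\xi)=0$ and
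$$\phi_n''(z)=\bar c_n''(a_n^\top m+\sqrt{s_n}\,z)/w_n .$$
Lemma 6 thus applies with $L=B\sqrt{s_n}$. ∎

## Appendix C. Uniform Upper Bounds

### C.1 Proof of Theorem 2

Write $\mathbb E[F\mid U]=JU$ with $J:\mathbb R^M\to H_k$ linear. Then $a_n=J^*k(x_n,\cdot)$ and $\operatorname{tr}(JJ^*)=\mathbb E\|JU\|^2\le\operatorname{tr}C$. By the Cauchy–Schwarz inequality,
$$s_n^2=\langle k(x_n,\cdot),J\Gamma a_n\rangle^2\le\bar k\,\|J\Gamma a_n\|^2.$$
Using (4) and $\Gamma-\Gamma^2\preceq I/4$,
$$\sum_np_ns_n=\sum_nw_ns_n^2\le\bar k\operatorname{tr}\big(J(\Gamma-\Gamma^2)J^*\big)\le\tfrac14\bar k\operatorname{tr}C.$$
Theorem 1 gives the claim. ∎

### C.2 Proof of Theorem 3(a)

Again discard the indices with $a_n=0$. Let $\widetilde R=(a_n^\top a_{n'})_{n,n'}$, $W=\operatorname{diag}(w_n)$ and $H=W^{1/2}\widetilde RW^{1/2}$. Draw a random index set $S$ with $\mathbb P(S)=\det H_S/\det(I+H)$. This is a determinantal point process (Kulesza and Taskar, 2012), with marginals
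$$\mathbb P(n\in S)=\big(H(I+H)^{-1}\big)_{nn}=w_na_n^\top\Gamma a_n=p_n .$$
If $\mathbb P(S)>0$, the inputs indexed by $S$ are distinct, and we identify $S$ with this set of inputs. For $n\in S$, put
$$\widetilde q_n(S):=\frac{\det\widetilde R_S}{\det\widetilde R_{S\setminus n}}=\min\{\beta^\top\widetilde R_S\beta:\beta_n=1\}.$$
The same formula with $r(x_{1:N},x_{1:N})\succeq\widetilde R$ gives $q_S(x_n)$, so $\widetilde q_n(S)\le q_S(x_n)$.

We have $\mathbb P(S)/\widetilde q_n(S)=w_n\mathbb P(S\setminus n)$. Summing over the sets $S\ni n$ of positive probability gives
$$\mathbb E\big[1/\widetilde q_n(S)\mid n\in S\big]\le w_n/p_n=1/s_n.$$
The function $t\mapsto\log(1+B^2/t)$ is convex and decreasing. Jensen's inequality now gives
$$\sum_np_n\log(1+B^2s_n)\le\mathbb E\sum_{n\in S}\log\big(1+B^2\widetilde q_n(S)\big)\le2\,\mathcal I(B^2r).$$
Theorem 1 completes the proof. This also proves the upper bound in part (b). ∎

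## Appendix D. The Lower Bound

In this appendix, the constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are universal.

### D.1 Extracting Independent Noise

The first lemma is a weighted form of the restricted invertibility principle of Bourgain and Tzafriri (1987).

**Lemma 7.** *Let $R\succ0$ and $q_j=1/(R^{-1})_{jj}$. The indices can be partitioned into four sets $S'$, each satisfying $R_{S'}\succeq\frac1{35}\operatorname{diag}(q_j)_{j\in S'}$.*

*Proof.* Let $Q=\operatorname{diag}(q_j)$. The matrix $P=Q^{1/2}R^{-1}Q^{1/2}$ has unit diagonal. The matrix $E=P(P+15I)^{-1}$ satisfies $0\preceq E\preceq I$, and concavity of $t/(t+15)$ gives $E_{jj}\le1/16$. The paving theorem, applied to the columns of $E^{1/2}$, gives four sets with $\|E_{S'}\|\le9/16$. Since $P^{-1}\succeq(P+15I)^{-1}=(I-E)/15$, we obtain $(P^{-1})_{S'}\succeq\frac7{240}I\succeq\frac1{35}I$. Finally, $R=Q^{1/2}P^{-1}Q^{1/2}$. ∎

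### D.2 Constructing the Data

Fix points $x_1,\dots,x_d$ with Gram matrix $R\succeq\operatorname{diag}(v_j)$, where all $v_j>0$. Fix also numbers $b_j>0$, to be chosen below.

Following Bang (1951), choose signs $\epsilon_j$ maximising $\sum_{i,j}\epsilon_i\epsilon_jb_ib_jR_{ij}$. Replace $R$ by the covariance matrix of $(\epsilon_jF(x_j))_j$, which still dominates $\operatorname{diag}(v_j)$. Flipping one sign cannot increase the quadratic form, so $\sum_{i\ne j}R_{ji}b_i\ge0$. Hence
$$t_j:=(Rb)_j\ge v_jb_j .$$
At $x_j$, place $n_j=\lceil b_j(1+e^{t_j})\rceil$ observations. Give them all label $0$ if $\epsilon_j=1$, and label $1$ otherwise. Each has loss $\log(1+e^{\epsilon_jF(x_j)})$. In the coordinates $z_j=\epsilon_jF(x_j)+t_j$, the posterior is
$$\pi(dz)\propto\exp\Big(-\sum_j\phi_j(z_j)-\tfrac12z^\top R^{-1}z\Big)dz,\qquad\phi_j(z):=n_j\log(1+e^{z-t_j})-b_jz .$$
We have $\operatorname{gap}(\Pi_{\rm B})=\operatorname{gap}(\pi)$, and the choice of $n_j$ ensures $0\le\phi_j'(0)\le1$.

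### D.3 Small Variances

**Lemma 8.** *There is a universal $v_0\in(0,1]$ such that, if all $v_j\le v_0$ and $b_j=2/v_j$, then $\operatorname{gap}(\pi)\gtrsim\sum_jv_j$.*

*Proof.* Here $t_j\ge2$, and $\phi_j''(0)=(b_j+\phi_j'(0))\,\sigma(t_j)\in[b_j/2,2b_j]$. Since $\phi_j'''(z)=\phi_j''(z)(1-2\sigma(z-t_j))$,
$$\tfrac12b_je^{-|z|}\le\phi_j''(z)\le2b_je^{|z|},\qquad|\phi_j'''|\le\phi_j'',\qquad\phi_j'''\ge b_j/12\ \text{ on }[-1,1].\tag{6}$$
Let $Z\sim\mathcal N(m,K)$ follow the optimal Gaussian approximation of $\pi$. Put $g_j=\mathbb E\phi_j'(Z_j)$ and $w_j=\mathbb E\phi_j''(Z_j)$. After whitening, $\pi$ has the form (1), so Appendix A.2 applies. In the present coordinates, (4) reads $R^{-1}m=-g$ and $K^{-1}=R^{-1}+\operatorname{diag}(w_j)$. In particular,
$$\sum_jm_jg_j\le0,\qquad w_jK_{jj}\le1.\tag{7}$$

*Step 1: most coordinates stay near zero.* Call $j$ *good* if $m_jg_j\le1$, and *bad* otherwise. For good $j$, Gaussian integration by parts gives $\mathbb E[Z_j\phi_j'(Z_j)]=m_jg_j+w_jK_{jj}\le2$. By (6),
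$$z\phi_j'(z)\ge\tfrac14b_j\min(z^2,|z|)-|z|.$$
Let $\zeta^2=\mathbb EZ_j^2$. Since $\mathbb EZ_j^4\le3\zeta^4$, the Paley–Zygmund inequality gives $\mathbb P(|Z_j|\ge\zeta/2)\ge3/16$. Hence $b_j\min(\zeta^2,\zeta)\lesssim1+\zeta$. If $v_0$ is small enough, this forces $\zeta\le1$, and so
$$\mathbb EZ_j^2\lesssim v_j\quad\text{and}\quad w_j\lesssim1/v_j\qquad\text{for good }j.\tag{8}$$

For good $j$, Taylor's formula with (6) and (8) gives
$$|g_j-\phi_j''(0)m_j|\le1+b_j\,\mathbb E\big[Z_j^2e^{|Z_j|}\big]\lesssim1.$$
Therefore $m_jg_j\ge\frac12b_jm_j^2-O(|m_j|)\ge-O(v_j)$. Each bad index contributes more than $1$ to the sum in (7), so there are at most $O(\sum_jv_j)$ bad indices. Each has $v_j\le v_0$. For small enough $v_0$, it follows that
$$\sum_{j\text{ good}}v_j\ge\tfrac12\sum_jv_j.\tag{9}$$

*Step 2: decoupling.* Let $\delta_j^2=(1/v_j+w_j)^{-1}$. Since $R^{-1}\preceq\operatorname{diag}(1/v_j)$, we have $K\succeq\operatorname{diag}(\delta_j^2)$. We may thus write $Z_j=Y_j+\delta_j\eta_j$, where $Y$ is Gaussian and the $\eta_j$ are standard normal, independent of each other and of $Y$.

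By (5), $\operatorname{gap}(\pi)=\log\mathbb E\exp(-\sum_j\rho_j(Z_j))$, where $\rho_j-\phi_j$ is a quadratic polynomial and $\mathbb E\rho_j(Z_j)=0$. Put $X_j=\rho_j(Z_j)-\mathbb E[\rho_j(Z_j)\mid Y]$. Conditional independence and Jensen's inequality give
$$\operatorname{gap}(\pi)\ge\sum_j\mathbb E\log\mathbb E\big[e^{-X_j}\mid Y\big].\tag{10}$$
Each logarithm is non-negative, because $\mathbb E[X_j\mid Y]=0$.

*Step 3: each good coordinate contributes.* Let $j$ be good. By (8), $v_j\lesssim\delta_j^2\le v_j$ and $\mathbb EY_j^2\lesssim v_j$. For small $v_0$, we have $4\delta_j\le\frac12$, and the event $|Y_j|\le\frac12$ has probability at least $\frac12$.

On this event, regard $X_j$ as a function of $\eta_j\in[0,4]$. By (6), its third derivative is at least $\theta:=\delta_j^3b_j/12\gtrsim\sqrt{v_j}$. Its third differences with unit step are then at least $\theta$. So for each $\eta\in[0,1)$, we have $|X_j|\ge\theta/8$ at one of the points $\eta,\eta+1,\eta+2,\eta+3$. The set where this inequality holds has Lebesgue measure at least $1$ in $[0,4]$, whence $\mathbb P(|X_j|\ge\theta/8\mid Y)\gtrsim1$.

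Since $e^{-x}\ge1-x+\frac13\min(x^2,1)$, we get $\mathbb E[e^{-X_j}\mid Y]-1\gtrsim v_j$ on this event. The $j$-th term of (10) is thus $\gtrsim v_j$, and (9) completes the proof. ∎

### D.4 Large Variances

**Lemma 9.** *There is a universal $v_1\ge1$ such that, if all $v_j\ge v_1$ and $b_j=v_j^{-1/2}$, then $\operatorname{gap}(\pi)\gtrsim\sum_j\log(1+v_j)$.*

*Proof.* Let $\mu_j$ be the probability measure proportional to $e^{-\phi_j}$. We first show that
$$\mathbb E_{\mu_j}z^2\lesssim v_j,\qquad\operatorname{gap}(\mu_j)\ge\tfrac18\log v_j-O(1).\tag{11}$$
Drop the index $j$, and take $v_1$ large, so that $b$ is small. We have $t\ge1/b$ and $be^t\le n\le3be^t$. Therefore
$$-bz\le\phi(z)\le3be^z-bz,\qquad\phi(1/b)\ge\tfrac b2e^{1/b}-1,\qquad\phi'(1/b)\ge\tfrac b2e^{1/b}-b\ge b.$$
These bounds and convexity give $\phi(z)\ge b|z|-2$ for all $z$. Integrating over $z\le0$ gives $\int e^{-\phi}\ge e^{-3b}/b$. The first claim in (11) follows.

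Now let $Z\sim\mathcal N(m,s^2)$ be arbitrary. Put $A=\mathbb E[\phi(Z)+2]$ and $\Lambda=\log(1/b)$. Then $A\ge b\,\mathbb E|Z|\ge b\max(|m|,s/2)$, and
$$\operatorname{KL}(\mathcal N(m,s^2),\mu)\ge A-\log(bs)-O(1)\ge A/2-O(1).$$
There are three cases.

- If $s\le b^{-3/4}$, the first bound is at least $\Lambda/4-O(1)$.
- If $|m|\ge\Lambda/b$, then $A\ge\Lambda$.
- Otherwise $\mathbb P(Z\ge1/b)\ge\Phi(-(1+\Lambda)b^{-1/4})\ge e^{-1/(2b)}$ for small $b$. Since $\phi+2$ is non-negative and increases beyond $1/b$, we get $A\ge\frac b2e^{1/(2b)}\ge\Lambda$.

As $\Lambda=\frac12\log v$, this proves (11).

Finally, let $\mu=\otimes_j\mu_j$. For any Gaussian $G$,
$$\operatorname{KL}(G,\pi)=\operatorname{KL}(G,\mu)+\tfrac12\mathbb E_G[z^\top R^{-1}z]+\log\mathbb E_\mu e^{-z^\top R^{-1}z/2}\ge\sum_j\Big(\operatorname{gap}(\mu_j)-\frac{\mathbb E_{\mu_j}z^2}{2v_j}\Big),$$
by Jensen's inequality and $R^{-1}\preceq\operatorname{diag}(1/v_j)$. For large $v_1$, the lemma follows from (11). ∎

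### D.5 Proof of Theorem 3(b)

Fix a finite set $S$. Removing a point with $q_S(x)=0$ cannot decrease the other leave-one-out variances, so we may assume that the Gram matrix is invertible. Put $v_j=q_S(x_j)/35$. By Lemma 7 and concavity of the logarithm, some $S'\subset S$ satisfies $R_{S'}\succeq\operatorname{diag}(v_j)$ and
$$\sum_{j\in S'}\log(1+v_j)\ge\frac1{140}\sum_{x\in S}\log(1+q_S(x)).$$
If the indices with $v_j\ge v_1$ carry at least half of the left-hand sum, apply Lemma 9 to them. Otherwise apply Lemma 8 to the remaining indices, with $v_j$ replaced by $v_0v_j/v_1$. In both cases we obtain a data set with
$$\operatorname{gap}(\Pi_{\rm B})\gtrsim\sum_{x\in S}\log(1+q_S(x)).$$
Taking the supremum over $S$ proves the lower bound. ∎

## Appendix E. Matérn Priors and the Probit Link

### E.1 Proof of Proposition 4

Here constants may depend on $r$ and $D$. Fix a finite set $S$ and write $q=q_S$. We bound $\sum_{x\in S}q(x)$ independently of $S$.

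Let $I$ be a dyadic cube with side $\ell$ and volume $|I|$. Suppose that a finitely supported signed measure $\beta$ on $I$ annihilates all polynomials of degree at most $D$. Taylor's formula gives $|\widehat\beta(\omega)|\lesssim\|\beta\|_1\min(1,\ell|\omega|)^{D+1}$. Hence
$$\operatorname{Var}\Big(\int F\,d\beta\Big)\lesssim\|\beta\|_1^2\int\min(1,\ell|\omega|)^{2D+2}|\omega|^{-2D}\,d\omega\lesssim\|\beta\|_1^2\,|I|.\tag{12}$$
Let $p$ be the dimension of this space of polynomials. There are constants $A$ and $l$ with the following properties.

(i) *At most $p$ points of $S\cap I$ have $q(x)>A|I|$.* Any $p+1$ points support a non-zero $\beta$ as above. Normalise its coefficient of largest modulus to be $1$. Then (12) bounds $q$ at the corresponding point.

(ii) *If each dyadic subcube $l$ generations below $I$ contains at least two points of $S$, then $q(x)\le A|I|$ for all $x\in S\cap I$.* The set $Y=(S\cap I)\setminus\{x\}$ meets every such subcube. Our polynomials satisfy $\sup_I|\nabla P|\lesssim\ell^{-1}\sup_I|P|$, so $\sup_I|P|\le2\max_Y|P|$ for large $l$. By duality, $P(x)=\sum_{y\in Y}\beta_yP(y)$ for coefficients with $\sum_y|\beta_y|\le2$. Apply (12) to $\delta_x-\sum_y\beta_y\delta_y$.

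Define
$$T(I):=\frac1{|I|}\sum_{x\in S\cap I}q(x)\,\mathbf 1\{q(x)\le A|I|\}.$$
By (i), $T(I)$ exceeds the average of $T$ over the children of $I$ by at most $2^DpA$. Also, $T$ vanishes on all sufficiently small cubes, so it has a maximum $\Theta$. Suppose $\Theta>0$, and let $I$ be a smallest cube attaining it.

If every subcube $l+1$ generations below $I$ contained two points of $S$, then (ii) would apply to each child of $I$. In that case $T(I)$ would equal its average over the children, and some child would attain $\Theta$. This contradicts the choice of $I$.

Hence one of these subcubes contains at most one point, and there $T\le A$. With $\eta=2^{-D(l+1)}$, averaging over $l+1$ generations gives
$$\Theta\le(l+1)2^DpA+(1-\eta)\Theta+\eta A .$$
So $\Theta$ is bounded independently of $S$. Applying (i) to the unit cube gives $\sum_{x\in S}q(x)\le\Theta+p\,r(0,0)$, which proves $\mathcal I(r)<\infty$.

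The Matérn spectral density is comparable to $(1+|\omega|^2)^{-\alpha-D/2}$, so this covers $\alpha\ge D/2$. For $\alpha<D/2$, let $S$ be a grid of spacing $\ell$. A rescaled smooth bump $f$ that equals $1$ at $x$ and vanishes at the other grid points has $\|f\|_{H_r}^2\lesssim\ell^{-2\alpha}$, where $H_r$ is the RKHS of $r$. The Cauchy–Schwarz inequality gives the standard bound $q_S(x)\ge\|f\|_{H_r}^{-2}\gtrsim\ell^{2\alpha}$. Thus $\mathcal I(r)\gtrsim\ell^{2\alpha-D}$, which diverges as $\ell\to0$. ∎

### E.2 Proof of Proposition 5

Fix $d$, and let $R$ be the Gram matrix of $x_1,\dots,x_d$. For $\lambda>0$, put $t_j=\lambda r(x_j,x_1)$, so that $R^{-1}t=(\lambda,0,\dots,0)^\top$. At $x_j$, place one label $0$ and $n_j=\lceil1/\Phi(-t_j)\rceil$ labels $1$. Let $\pi_\lambda$ be the posterior in the coordinates defined by $F(x_j)=t_j-z_j/t_j$.

As $\lambda\to\infty$, we have $\Phi(-t_j+z/t_j)/\Phi(-t_j)\to e^z$. Up to additive constants, the labels $1$ therefore contribute $e^{z_j}+o(1)$ to the potential, and the label $0$ contributes $-z_j+o(1)$. The prior contributes $-z_1/r(x_1,x_1)+o(1)$. The potentials are convex and converge pointwise to the coercive function
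$$\sum_{j=1}^d(e^{z_j}-z_j)-\frac{z_1}{r(x_1,x_1)}.$$
They thus converge locally uniformly and eventually share a lower bound growing linearly in $|z|$. By dominated convergence, $\pi_\lambda$ converges in total variation to the corresponding product measure $\pi_\infty$.

For the density $\exp(z-e^z)$, the divergence from $\mathcal N(m,s^2)$ is $e^{m+s^2/2}-m-\log s-\frac12\log(2\pi e)$. Its minimum is $1-\frac12\log(2\pi)>0.08$, attained at $s=1$, $m=-\frac12$. Hence $\operatorname{gap}(\pi_\infty)\ge0.08(d-1)$.

Any sequence of Gaussian measures $G_\lambda$ with $\operatorname{KL}(G_\lambda,\pi_\lambda)$ bounded is tight, and its weak limit points are Gaussian. Joint lower semicontinuity of the divergence gives
$$\liminf_{\lambda\to\infty}\operatorname{gap}(\pi_\lambda)\ge0.08(d-1).$$
Since $d$ is arbitrary, the gap is unbounded. ∎
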